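# Non-Optimal Fixed Points of the Region Iteration for Some Singular Stochastic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the region iteration of Liang, Luo and Yu can come to rest at a singular control law that is not optimal. It can, even with strictly convex costs and exact q-functions, once the law is allowed to depend on the accumulated control. We construct non-optimal fixed points at which the gain from waiting for a time $\Delta$ has any prescribed order $\Delta^\alpha$, $1/2\le\alpha<1$. A non-optimal fixed point is reached in finitely many steps from barriers arbitrarily $C^k$-close to the optimal one. We then determine how much regularity rules out trapping: the iteration converges from all small perturbations whose $k$-th derivatives are controlled by a weight $M_k$ if and only if $\sum_k2^{-k}\log M_k<\infty$. A level-by-level modification of the iteration converges from every monotone law.

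## 1 Introduction

In a singular stochastic control problem, a policy is a region: the controller waits inside it and pushes the state back when it tries to leave; see Bather and Chernoff (1967) and Beneš et al. (1980). Policy iteration for such problems is therefore an iteration of regions.

For regular controls, policy iteration is a form of Newton's method (Puterman and Brumelle, 1979) and underlies the q-learning of Jia and Zhou (2023). Its convergence is known in many diffusion models; see Kerimkulov et al. (2020), Huang et al. (2025) and Tran et al. (2025). For singular controls, Kumar and Muthuraman (2004) and Dianetti et al. (2024) improve a boundary by moving it in one direction only. Liang et al. (2025) introduced an update that moves it both ways. They attach a zero-order and a first-order q-function to a law and take the interior of $\{q_0\ge0,\ q_1\le0\}$ as the next waiting region. They prove that this does not increase the cost, that a fixed point with a sufficiently smooth value function is optimal, and that in an irreversible reinsurance example the iteration converges from every constant barrier. Luo and Yu (2027) use the same q-functions for policy gradients.

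The laws in this framework are regions of an augmented state, which includes the accumulated control $y$. A learner who does not know the model has no reason to start from a barrier that is constant in $y$. We therefore ask: *if the initial barrier depends on $y$, however slightly and smoothly, do the two q-functions still lead to the optimum?* To our knowledge this question has not been considered.

We answer it for a class of convex problems containing the reinsurance example. First, we exhibit non-optimal fixed points, which hide an improvement of fractional order in time (Theorem 3.1). Second, we show that such a point is reached from every $C^k$-neighbourhood of the optimal barrier, through admissible laws only (Theorem 3.2). Third, we find the exact regularity threshold for local convergence. On one side the iteration converges with order $\sqrt2$ (Theorem 3.4). On the other side there are traps arbitrarily close to the optimum, and they survive small perturbations (Theorem 3.5). Finally, we give a modified update that needs no regularity (Proposition 4.1).

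The cause is that enlarging the waiting region costs one derivative of its boundary. Offsetting a loss of derivatives by quadratic convergence is a classical idea, see Moser (1961), and our summability condition has the form of the one of Bruno (1971) for small divisors. The stalling at a jump boundary is related to the slow motion of the free boundary under policy iteration for discretized obstacle problems; see Bokanowski et al. (2009) and Reisinger and Witte (2012).

Section 2 formulates the problem and computes one step of the iteration. Section 3 contains the main results. Section 4 presents the modified iteration and returns to the reinsurance example.

## 2 Problem Formulation and Region Iteration

### 2.1 Problem formulation and standing assumptions

Let $B$ be a Brownian motion with its augmented filtration, $\mu\in\mathbb R$ and $\sigma,\beta,c>0$. A control is an adapted non-decreasing càdlàg process $\xi$ with $\xi_{0-}=y\ge0$. The state and the cost are
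$$dX_r=\mu\,dr+\sigma\,dB_r-d\xi_r,\quad X_{0-}=x,\qquad J=\mathbb E\Big[\int_0^\infty e^{-\beta r}H(X_r)\,dr+c\int_{[0,\infty)}e^{-\beta r}d\xi_r\Big].$$
The minimal cost is denoted by $V$. Define $\lambda,\theta>0$ by
$$\mathcal L:=\tfrac12\sigma^2\partial^2+\mu\partial-\beta=\tfrac12\sigma^2(\partial-\lambda)(\partial+\theta).$$

**Assumption 1.** The function $H\ge0$ is real analytic, $H''>0$, $H'(+\infty)>\beta c$, and $H(x)\le C(e^{ax}+e^{-a'x})$ for some $0<a<\lambda$ and $0<a'<\theta$.

This covers $H(x)=x^2$ and the cost $H(x)=e^{ax}$ of Liang et al. (2025, Subsection 4.2). Let $R(x)$ be the cost of never acting, and put
$$h(x)=H(x)-\beta cx,\quad f=h',\quad g=R'-c,\quad G(x)=e^{-\lambda x}g(x),\quad\varphi(x)=-\int_0^\infty e^{-\theta s}f(x-s)\,ds.$$
The resolvent formula
$$g(x)=\mathbb E\int_0^\infty e^{-\beta r}f(x+\mu r+\sigma B_r)\,dr=\frac{2}{\sigma^2(\lambda+\theta)}\int_0^\infty\big[e^{-\lambda s}f(x+s)+e^{-\theta s}f(x-s)\big]ds$$
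gives
$$\mathcal Lg=-f,\qquad\tfrac12\sigma^2(g'-\lambda g)=\varphi,\qquad(h+\varphi)'=-\theta\varphi.\tag{2.1}$$
In particular, all these functions are analytic.

Since $f$ is strictly increasing and changes sign, $\varphi$ is strictly decreasing with a single zero $\hat x$, and $f(\hat x)>0$. Translating $x$, **we assume $\hat x=0$.** By (2.1), $G$ increases on $(-\infty,0]$ and decreases on $[0,\infty)$, and $G''(0)=-2f(0)/\sigma^2<0$. Also $g$ is increasing, negative near $-\infty$, and $g(0)=g'(0)/\lambda>0$.

We use the coordinates $(z,y)\in\mathcal Q:=\mathbb R\times[0,\infty)$ with $z=x+y$, and $x$ always stands for $z-y$. The process $Z=X+\xi=z+\mu r+\sigma B_r$ is uncontrolled, and the control moves the state vertically. The operator $\mathcal L$ acts in $z$.

**Definition 2.1.** A singular control law $\Xi$ is given by a relatively open waiting region $W^\Xi\subset\mathcal Q$. It is *admissible* if, for each initial state, there is a unique control with
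$$(Z_r,\xi_r)\in\overline{W^\Xi}\ \text{ for all }r\ge0,\qquad\int1_{W^\Xi}(Z_r,\xi_r)\circ d\xi_r=0,\tag{2.2}$$
and this control has finite cost $J(z,y;\Xi)$. As in Luo and Yu (2027), $\circ\,d\xi$ integrates along the segments traversed by jumps.

In our coordinates, the q-functions of Liang et al. (2025) are
$$q_0=c+J_y,\qquad q_1=\mathcal LJ+H(z-y),$$
with first derivatives taken from the right. Even for a constant barrier, $q_1$ is in general undefined on the boundary, so we read inequalities for the q-functions almost everywhere.

**Definition 2.2.** For admissible $\Xi$, the waiting region of $\mathcal I(\Xi)$ is the largest relatively open subset of $\mathcal Q$ on which $q_0\ge0$ and $q_1\le0$ a.e. The *region iteration* is $\Xi_{n+1}=\mathcal I(\Xi_n)$, continued as long as $\Xi_n$ is admissible. We write $W_n$ and $J_n$ for the waiting region and the value function of $\Xi_n$.

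### 2.2 Preliminary results

For a bounded $u:\mathbb R\to\mathbb R$, let $Y(z)=z+u(z)$, and let $\Xi[u]$ be the law with waiting region
$$W[u]=\{(z,y)\in\mathcal Q:\ y>Y(z)\}=\{x<-u(x+y)\}.$$
We call it *monotone* if $Y$ is non-decreasing and right-continuous. In that case we set $b(y)=\inf\{z:Y(z)>y\}$ and $\gamma(y)=b(y)-y$, so that $\gamma(y)$ is the position of the boundary in $x$ at level $y$.

If $u$ is continuous or $\Xi[u]$ is monotone, then $\Xi[u]$ is admissible, with $\xi_r=y\vee\sup_{s\le r}Y(Z_s)$. Indeed, the second condition in (2.2) bounds any solution from above by this process. The first bounds it from below, because $Z$ exceeds each of the countably many jump points of $Y$ immediately after reaching it. The cost is finite by Assumption 1, since at an independent exponential time of rate $\beta$ the variables $\sup Z-z$ and $\sup Z-Z$ are exponential with rates $\lambda$ and $\theta$.

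The next lemma is the classical decomposition of a singular control into stopping times; see El Karoui and Karatzas (1991) and Baldursson and Karatzas (1997).

**Lemma 2.3.** *For a control with finite cost, let $\tau_v=\inf\{r:\xi_r>v\}$. Then*
$$J=R(x)-\int_y^\infty\mathbb E\big[e^{-\beta\tau_v}g(Z_{\tau_v}-v);\ \tau_v<\infty\big]dv.\tag{2.3}$$
*The law $\Xi[0]$ is optimal.*

*Proof.* We have $J=R(x)-\mathbb E\int_0^\infty e^{-\beta r}\int_y^{\xi_r}f(Z_r-v)\,dv\,dr$. The integral converges absolutely, because convexity gives $\int_y^{\xi_r}|H'(Z_r-v)|dv\le H(Z_r-y)+H(X_r)$. Fubini's theorem and the strong Markov property yield (2.3).

The function $U(x)=e^{\lambda x}G(x^+)$ is a non-negative $C^1$ majorant of $g$ with $\mathcal LU=-f1_{\{x>0\}}\le0$. Hence the integrand in (2.3) is at most $U(z-v)$. Equality holds when $\tau_v$ is the entrance time of $Z$ into $(v,\infty)$, which is the case for $\Xi[0]$. ∎

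**Proposition 2.4.** *(i) If $u$ is continuous and $\tau_y=\inf\{r:Y(Z_r)>y\}$, then the law $\Xi[u]$ satisfies*
$$q_0(z,y)=-\mathbb E\int_0^{\tau_y}e^{-\beta r}f(Z_r-y)\,dr\quad\text{a.e.}\tag{2.4}$$
*(ii) If $\Xi[u]$ is monotone, then*
$$J(z,y)=R(x)-\int_y^\infty e^{\lambda(z-v)}G\big((z-v)\vee\gamma(v)\big)dv,\tag{2.5}$$
*and the distribution $\mathcal LJ(\cdot,y)+H(\cdot-y)$ is the measure*
$$\mathfrak q_y(dz)=1_{\{y<Y(z)\}}\big[h(z-y)-h(-u(z))\big]dz-\int_y^\infty\varphi(\gamma(v))\,\delta_{b(v)}(dz)\,dv.\tag{2.6}$$
*Almost everywhere,*
$$q_0=e^{\lambda x}\big[G(x\vee\gamma(y))-G(x)\big],\qquad q_1=1_{\{y<Y(z)\}}\big[h(x)-h(-u)-\varphi(-u)Y'\big],\tag{2.7}$$
*where $u$ and $Y'$ are evaluated at $z$.*

*Proof.* For $v>y$, the time $\tau_v$ does not depend on $y$. Differentiating (2.3) in $y$ and using the resolvent formula gives (2.4).

For a monotone law, $\tau_v$ is a.s. the first time $Z\ge b(v)$. This gives (2.5) and the formula for $q_0$. The integrand in (2.5) is a multiple of $e^{\lambda z}$ for $z<b(v)$ and equals $g(z-v)$ for $z>b(v)$. By (2.1), $\mathcal L$ maps it to $-f(z-v)1_{\{z>b(v)\}}+\varphi(\gamma(v))\delta_{b(v)}$, and (2.6) follows by integration in $v$.

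Thus $J_z(\cdot,y)$ has locally bounded variation, and $q_1(\cdot,y)$ is the density of the absolutely continuous part of $\mathfrak q_y$. The image of $dv$ under $b$ is $dY$, and $\gamma(v)=-u(b(v))$ whenever $Y$ is continuous at $b(v)$. This proves (2.7). ∎

Since $G'(0)=0$, formula (2.5) implies, for monotone laws with $\sup|\gamma|\le1$,
$$0\le J-V\le C\sup\gamma^2\quad\text{on }\mathcal Q.\tag{2.8}$$
It also shows that
$$c+V_y=e^{\lambda x}[G(0)-G(x)]>0\quad\text{for }x<0.\tag{2.9}$$

We now describe one step of the iteration. Put
$$A(s)=h(0)-h(-s),\qquad\Psi(s)=\int_{-s}^0\varphi(t)\,dt,$$
so that $A(0)=\Psi(0)=\Psi'(0)=0$ and $A'(0)=\Psi''(0)=f(0)>0$. Since $G$ has a non-degenerate maximum at $0$, there is an analytic involution $S$ near $0$ with $S'(0)=-1$ and $G(-S(s))=G(-s)$. Define an *expansion* and a *contraction* operator by
$$\mathcal Eu=A^{-1}\big(-(\partial_z+\theta)\Psi(u)\big),\qquad\mathcal Cu=S(u)\circ\Phi^{-1},\quad\text{where }\Phi(z)=z+u(z)-S(u(z)).$$
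To leading order, $\mathcal Eu=-uu'-\frac\theta2u^2$ and $\mathcal Cu=-u$. The operator $\mathcal C$ is an involution.

Write $\|u\|_k=\max_{j\le k}\|u^{(j)}\|_\infty$. A *barrier* is a Lipschitz function with $\|u\|_1\le\eta$. We fix $\eta\in(0,1/2)$ so small that $f>0$ on $[-\eta,\infty)$ and that, for all barriers, the arguments above stay in compact subsets of the domains of analyticity, $|\mathcal Eu|\le\eta$, and $\Phi'\ge1/2$.

**Proposition 2.5.** *For a barrier $u$, let $\mathcal Tu=\mathcal Eu$ on $\{u\ge0\}$ and $\mathcal Tu=\mathcal Cu$ on $\{u<0\}$. The set $\{q_0\ge0,\ q_1\le0\}$ of the law $\Xi[u]$ agrees with $\{y>z+\mathcal Tu(z)\}$ up to a null set. In particular, $\mathcal I(\Xi[u])=\Xi[\mathcal Tu]$ if $\mathcal Tu$ is a barrier. Moreover, $\mathcal Eu<u$ on $\{u>0\}$.*

*Proof.* Below the graph of $Y$ we have $q_0=0$. By (2.1),
$$h(-u)+\varphi(-u)(1+u')=h(0)+(\partial_z+\theta)\Psi(u)=h(-\mathcal Eu).$$
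Hence $u-\mathcal Eu$ has the sign of $u$, and $q_1=h(x)-h(-\mathcal Eu)$ below the graph. The part of the action region where $q_1\le0$ is therefore $\{z+\mathcal Eu\le y<z+u\}$, and it lies over $\{u>0\}$.

Above the graph we have $q_1=0$. By (2.7), at the level $y=Y(z)$ the function $q_0$ is negative exactly at the points $z'$ with $\Phi(z)<z'<z$. Equivalently, $z'+u(z')<y<z'+\mathcal Cu(z')$. The increasing homeomorphism $\Phi$ fixes the zeros of $u$, so it preserves each component of $\{u\ne0\}$. Thus $\mathcal Cu$ and $u$ have opposite signs, and this set lies over $\{u<0\}$. ∎

The last preliminary result says that the iteration is local, whatever the law looks like elsewhere.

**Lemma 2.6.** *Let $\Xi$ be admissible and let $u$ be bounded and continuous. Suppose that $0\le y_0<Y(\bar z)$ and $Y(z)<Y(\bar z)$ for all $z<\bar z$. Put $D=(-\infty,\bar z)\times(y_0,Y(\bar z))$ and assume $W^\Xi\cap D=W[u]\cap D$. Then $J(\cdot;\Xi)-J(\cdot;\Xi[u])$ is a constant multiple of $e^{\lambda z}$ on $D$ and on its bottom edge. Consequently, the q-functions of the two laws agree on $D$, and so do $\mathcal I(\Xi)$ and $\mathcal I(\Xi[u])$.*

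*Proof.* Start in $D$ or on its bottom edge. Follow $\Xi[u]$ until the time $\tau$ at which $Z$ hits $\bar z$. The state is then $(\bar z,Y(\bar z))$, and from there follow $\Xi$. This control solves (2.2) for $\Xi$, so by uniqueness it is the control generated by $\Xi$. The two costs therefore differ by a constant multiple of $\mathbb Ee^{-\beta\tau}=e^{\lambda(z-\bar z)}$. This function is annihilated by both $\partial_y$ and $\mathcal L$. ∎

## 3 Fixed Points and Traps of the Region Iteration

### 3.1 Staircases and improvements of fractional order

A *staircase* is a monotone law $\Xi[u]$ such that $0\le u\le\eta$, $u\not\equiv0$, $u$ has compact support in $(0,\infty)$, and $Y'=0$ a.e. on $\{u>0\}$. The simplest example is
$$s_\delta(z)=(1+\delta-z)1_{[1,1+\delta)}(z),\qquad0<\delta\le\eta,$$
which buys the levels between $1$ and $1+\delta$ in a single lump. The cost of waiting for a time $\Delta$ and then following a given law is
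$$Q_\Delta(z,y)=\mathbb E\Big[\int_0^\Delta e^{-\beta r}H(Z_r-y)\,dr+e^{-\beta\Delta}J(Z_\Delta,y)\Big].$$

**Theorem 3.1.** *(i) Every staircase is a fixed point of $\mathcal I$, and satisfies $J(z,0)>V(z,0)$ for all $z\le0$.*

*(ii) For each $\alpha\in[1/2,1)$ there is a staircase with $\sup_{\mathcal Q}(J-Q_\Delta)\asymp\Delta^\alpha$ as $\Delta\downarrow0$.*

*Proof.* (i) Since $u\ge0$, we have $\gamma\le0$, so $q_0\ge0$ by (2.7). Since $\varphi(-u)Y'=0$ a.e., we have $q_1=h(x)-h(-u)>0$ a.e. below the graph of $Y$. Above the graph $q_1=0$. Hence the law is a fixed point. For $z\le0$, (2.5) gives
$$J(z,0)-V(z,0)=\int_0^\infty e^{\lambda(z-v)}\big[G(0)-G(\gamma(v))\big]dv>0.\tag{3.1}$$

(ii) Let $d=2\alpha-1$. If $d=0$, take $u=s_\delta$ and $z_*=1$. If $d>0$, let $\mathsf C$ be the distribution function of the Cantor measure on $[0,1]$ with two pieces of ratio $\rho=2^{-1/d}<1/2$. Set $Y(z)=1+\delta\,\mathsf C(2(z-1)/\delta)$ on $[1,1+\delta]$, $Y(z)=z$ elsewhere, and $z_*=1+\delta/2$. For $\rho^{k+1}\le s\le\rho^k$ we have $\mathsf C(s)\ge2^{-k-1}\ge s/2$. Hence $u\ge0$, and the law is a staircase.

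Let $p_r$ be the transition density of $Z$. The Itô–Tanaka formula gives
$$Q_\Delta(z,y)-J(z,y)=\int_0^\Delta e^{-\beta r}\int p_r(z,z')\,\mathfrak q_y(dz')\,dr.$$
The first term of (2.6) is non-negative and contributes $O(\Delta)$ at any fixed state. The measure subtracted in (2.6) gives mass at most $Ct^d$ to every interval of length $t\le1$. For $y=0$ and small $t$, it gives mass at least $t^d/C$ to $[z_*-t,z_*]$. Its integral against $p_r(z,\cdot)$ is therefore $O(r^{(d-1)/2})$ uniformly, and is of exactly this order at $(z_*,0)$. Integrating in $r$ proves the claim. ∎

**Remark 1.** The optimality of fixed points in Liang et al. (2025, Theorem 3.2) requires a value function that is twice continuously differentiable in $x$, and a staircase has no such value function. The rule $\mathcal I$ sees only the density of $\mathfrak q_y$, while the improvement sits in the singular part. For $s_\delta$ this part is a kink of $J$, of the kind that enters the policy gradient of Luo and Yu (2027). A half-order q-function $\lim_{\Delta\downarrow0}\Delta^{-1/2}(Q_\Delta-J)$ would detect it. By (ii), no finite list of q-functions of orders below one detects all staircases.

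### 3.2 Reaching a non-optimal fixed point

Staircases cannot be avoided by starting with finitely many small derivatives.

**Theorem 3.2.** *For every $k\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $u\in C^k(\mathbb R)$ with $\|u\|_k\le\varepsilon$ such that the iteration started from $\Xi[u]$ has the following properties. The laws $\Xi_0,\dots,\Xi_{2k}$ are given by barriers, and $\Xi_n=\Xi[s_\delta]$ for all $n\ge2k+1$.*

*Proof.* We run the iteration backwards. A family of nowhere vanishing functions $w=w_\delta\in W^{j,\infty}(\mathbb R)$, $j\ge1$, is said to be of class $\mathcal K_j$ if $\|w\|_0\to0$ as $\delta\downarrow0$ and
$$|w^{(i)}|\le C|w|\quad\text{a.e. for }i\le j,$$
with $C$ independent of $\delta$. By the chain rule, $\mathcal K_j$ is preserved by square roots of positive families, by composition with an analytic function having a simple zero at $0$, and by $\mathcal C$. The positive branch $\Psi^{-1}(w)$ is such an analytic function of $\sqrt w$, so it preserves $\mathcal K_j$ as well.

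*Step 1: the last step of the orbit.* Let
$$w(z)=\delta e^{-\theta(z\vee(-1))}-\int_{-\infty}^ze^{-\theta(z-t)}A(s_\delta(t))\,dt.$$
The integral vanishes for $z\le1$ and is at most $C\delta^2e^{-\theta z}$. Hence $w\asymp\delta e^{-\theta(z\vee(-1))}$. For $z>-1$ we have $w'=-\theta w-A(s_\delta)$, and $A(s_\delta)\le Cw$. So $w$ and $\psi_1:=\Psi^{-1}(w)$ are positive and of class $\mathcal K_1$.

By construction, $\mathcal E\psi_1=s_\delta$ a.e. on $(-1,\infty)$. For $z<-1$, both $z+\mathcal E\psi_1$ and $z+s_\delta$ are negative. Proposition 2.5 gives $\mathcal I(\Xi[\psi_1])=\Xi[s_\delta]$.

*Step 2: two steps back gain one derivative.* Let $\psi_j>0$ be of class $\mathcal K_j$. Then $\mathcal C\psi_j<0$, so $\mathcal T\mathcal C\psi_j=\psi_j$. The family $s=-A(\mathcal C\psi_j)$ is positive and of class $\mathcal K_j$. Put
$$w(z)=\int_0^\infty e^{-\theta t}s(z-t)\,dt.$$
From $s(z-t)\ge e^{-Ct}s(z)$ we get $s\le(\theta+C)w$. Together with $w'=s-\theta w$, this shows that $w$ is of class $\mathcal K_{j+1}$. Hence $\psi_{j+1}:=\Psi^{-1}(w)$ is positive and of class $\mathcal K_{j+1}$, and $\mathcal T\psi_{j+1}=\mathcal E\psi_{j+1}=\mathcal C\psi_j$.

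Take $u=\psi_{k+1}$. For small $\delta$, the finitely many functions $\psi_j$ and $\mathcal C\psi_j$ are barriers and $\|u\|_k\le\varepsilon$. Theorem 3.1 completes the proof. ∎

### 3.3 Convergence under a Bruno-type condition

For a smooth $u$ with bounded derivatives, we measure all derivatives at once by the weighted geometric mean
$$[u]=\prod_{k\ge1}\|u\|_k^{2^{-k}}\in[0,\infty].$$

We use the inequality of Kolmogorov (1939): for functions on $\mathbb R$ and $0<j<k$, $\|w^{(j)}\|_0\le2\|w\|_0^{1-j/k}\|w^{(k)}\|_0^{j/k}$. It implies
$$\prod_{i=1}^m\|w^{(j_i)}\|_0\le2^m\|w\|_0^{m-1}\|w^{(k)}\|_0\quad\text{if }j_1+\dots+j_m=k.\tag{3.2}$$

Let $F$ be analytic near a compact subset of a Euclidean space, and let $w$ be a smooth bounded function with values in that space. Faà di Bruno's formula writes $(F\circ w)^{(k)}$ as a sum of at most $k!$ terms $D^mF(w)[w^{(j_1)},\dots,w^{(j_m)}]$. Cauchy's estimates and (3.2) therefore give, at every point where $w$ lies in the compact set,
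$$|(F\circ w)^{(k)}|\le\big(|DF(w)|+C^k\,k!^2\,\|w\|_0\big)\|w^{(k)}\|_0,\qquad k\ge1.\tag{3.3}$$
Here $C$ depends only on $F$, the compact set and an upper bound for $\|w\|_0$.

**Lemma 3.3.** *There is $K>0$ such that, for all smooth barriers $u$ and all $k\ge1$,*
$$\|\mathcal Eu\|_k\le e^{Kk^2}\|u\|_1\|u\|_{k+1},\qquad\|\mathcal Cu\|_k\le e^{Kk^2}\|u\|_k.$$

*Proof.* Let $w=(u,u')$. We have $\mathcal Eu=F(w)$, where $F$ is analytic and vanishes to second order at $0$. The first bound follows from (3.3).

Next, $(\mathcal Cu)^{(k)}\circ\Phi=(F_1(w)\partial_z)^{k-1}F_2(w)$, where $F_1(w)=1/\Phi'$ and $F_2(w)=S'(u)u'/\Phi'$ are analytic. The second bound is immediate for $k=1$. For $k\ge2$, this expression is a sum of at most $(k-1)!$ products of $k$ factors. Each factor is a derivative of $F_1(w)$ or $F_2(w)$, and the orders add up to $k-1$. By (3.3) and (3.2), each product is at most $C^kk!^2\|w^{(k-1)}\|_0$. ∎

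**Theorem 3.4.** *There are $\varepsilon_*,C>0$, with $C\varepsilon_*<1$, such that the following holds whenever $[u]\le\varepsilon_*$. All iterates of $\Xi[u]$ are given by barriers, $\Xi_n=\Xi[u_n]$, and*
$$\|u_n\|_1\le\big(C[u]\big)^{2^{\lfloor n/2\rfloor}},\qquad0\le J_n-V\le C\|u_n\|_0^2.$$

*Proof.* The operator $\mathcal T$ creates kinks at the zeros of $u$. We therefore first estimate smooth compositions of $\mathcal E$ and $\mathcal C$, and then glue them.

*Step 1: compositions.* Let $w_0=u$, and let each $w_{m+1}$ be either $\mathcal Ew_m$ or $\mathcal E\mathcal Cw_m$. Put $p_m=\|w_m\|_1$. As long as $p_m\le\eta e^{-K}$, Lemma 3.3 gives
$$\|w_{m+1}\|_k\le e^{6Kk^2}p_m\|w_m\|_{k+1}.$$
Applying this $m$ times, we obtain
$$p_m\le\Lambda_m\,p_0\cdots p_{m-1},\qquad\Lambda_m:=e^{6Km^3}\|u\|_{m+1}.$$
By induction, $p_0\cdots p_{m-1}\le\prod_{j<m}\Lambda_j^{2^{m-1-j}}$. Since $\Lambda_j$ is non-decreasing, we also have $\Lambda_m\le\prod_{j\ge m}\Lambda_j^{2^{m-1-j}}$. Therefore
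$$p_m\le\Big(\prod_{j\ge0}\Lambda_j^{2^{-j-1}}\Big)^{2^m}=\big(C_1[u]\big)^{2^m}.$$
If $C_1[u]\le\eta e^{-K}$, the smallness condition propagates and this bound holds for all $m$.

Let $\mathcal W_n$ be the set of functions obtained from $u$ by $n$ applications of $\mathcal E$ or $\mathcal C$, with $\mathcal C$ never applied twice in a row. Each of them has the form $w_m$ or $\mathcal Cw_m$ with $m\ge\lfloor n/2\rfloor$. Its norm $\|\cdot\|_1$ is thus at most $L_n:=(e^KC_1[u])^{2^{\lfloor n/2\rfloor}}\le\eta$.

*Step 2: gluing.* We show by induction that $u_n=\mathcal T^nu$ satisfies $\|u_n\|_1\le L_n$, and that on each component of $\{u_n\ne0\}$ it agrees with some $w\in\mathcal W_n$. We also require that, if $u_n<0$ on the component, the last operator in $w$ is not $\mathcal C$.

On a positive component, $u_{n+1}=\mathcal Ew$. On a negative component, $u_{n+1}=\mathcal Cw>0$, because $\Phi$ preserves the component. In both cases the new function belongs to $\mathcal W_{n+1}$. It vanishes at the finite endpoints of the component, since $w$ does. On $\{u_n=0\}$ we have $u_{n+1}=0$. The pieces therefore join to a function with $\|u_{n+1}\|_1\le L_{n+1}$, which closes the induction. Proposition 2.5 and (2.8) finish the proof. ∎

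**Remark 2.** For a small non-zero constant $u$ we have $|u_{n+2}|\sim\frac\theta2|u_n|^2$. The order $\sqrt2$ in Theorem 3.4 is therefore exact.

### 3.4 Necessity of the condition and stable traps

A *weight* is a sequence $M_k=k!^4\,\omega_0\cdots\omega_{k-1}$, $k\ge0$, with $1\le\omega_0\le\omega_1\le\cdots$. We put $\|u\|_M=\sup_k\|u\|_k/M_k$ and consider the condition
$$\sum_k2^{-k}\log M_k<\infty,\quad\text{or equivalently}\quad\sum_k2^{-k}\log\omega_k<\infty.\tag{3.4}$$
Under (3.4) we have $[u]\le C_M\|u\|_M$, so Theorem 3.4 applies on a ball of $\|\cdot\|_M$.

We say that $\Xi_0$ is *trapped* if there are a state, a number $\kappa>0$ and an integer $N$ such that $J_n\ge V+\kappa$ at that state for every $n>N$ for which $J_n$ is defined. The iteration then either stops at an inadmissible law or stays away from the optimum forever.

**Theorem 3.5.** *Let $M$ be a weight. The following are equivalent:*

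*(1) $M$ satisfies (3.4).*

*(2) There is $\varepsilon>0$ such that, whenever $\|u\|_M\le\varepsilon$, all iterates of $\Xi[u]$ are admissible and $J_n\to V$ pointwise.*

*More precisely, if (3.4) fails, then for every $\varepsilon>0$ there is a barrier $u^*$ with $\|u^*\|_M\le\varepsilon$ and the following property. For every weight $M'$ satisfying (3.4), there is $\delta>0$ such that $\Xi[u]$ is trapped whenever $\|u-u^*\|_{M'}\le\delta$.*

*Proof.* Only the last assertion remains to be shown. We make the $N$-th boundary fold over, so that it encloses a pocket of the waiting region. The next step fills the pocket up to a horizontal line, and the filled part is never released.

*Step 1: the scales.* For $\omega\ge1$ and $s>0$, consider
$$F_{s,\omega}(p,p')=-\frac{A(\omega s^2p')+\theta\Psi(sp)}{\omega s\,\Psi'(sp)}.$$
The functions $A$ and $\Psi'$ have simple zeros at $0$, and $\Psi$ has a double zero. Hence there are $r_0>0$ and $L\ge1$ such that, whenever $s,\omega s^2\le r_0$, this function is holomorphic and bounded by $L$ on the complex polydisc $|p-1|\le\frac12$, $|p'|\le2$. Put $\nu=\min\{r_0,\frac1{16L},\frac\eta{2L}\}$.

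Choose $0<\varepsilon_0\le\nu/\omega_0$ and set $\varepsilon_{n+1}=\omega_n\varepsilon_n^2$. Since (3.4) fails,
$$2^{-n}\log\varepsilon_n=\log\varepsilon_0+\sum_{j<n}2^{-j-1}\log\omega_j\longrightarrow\infty.$$
So there is a first $N\ge1$ with $\omega_N\varepsilon_N>\nu$. For $n<N$ we have $\varepsilon_{n+1}\le\nu\varepsilon_n$. Write $\ell=\varepsilon_N$ and $I_n=[-2\varepsilon_n,2\varepsilon_n]$.

*Step 2: a backward orbit.* Fix a cutoff $0\le\chi\le1$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi^{(k)}|\le C^{k+1}k!^2$. Let $w_N(z)=\chi(4z/\ell)$. For $n=N-1,\dots,0$, solve
$$w_n'=\omega_n\,\chi(8L\omega_nz)\,F_{\varepsilon_n,\omega_n}(w_n,w_{n+1}),\qquad w_n(0)=1.$$
The right-hand side is bounded by $L\omega_n$ and vanishes for $|z|\ge1/(4L\omega_n)$. Thus the solution is global and $|w_n-1|\le\frac14$. The cutoff equals one on $I_n$, because $16L\omega_n\varepsilon_n\le1$. The functions $u_n^*=\varepsilon_nw_n$ therefore satisfy, for $n<N$,
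$$\tfrac34\varepsilon_n\le u_n^*\le\tfrac54\varepsilon_n,\qquad|(u_n^*)'|\le\tfrac\eta2,\qquad\mathcal Eu_n^*=u_{n+1}^*\ \text{ on }I_n.\tag{3.5}$$
We take $u^*=u_0^*$.

*Step 3: the size of $u^*$.* For all $n\le N$ we can write $w_n'=\omega_n\Theta_n(\omega_nz,w_n,w_{n+1})$, where $\Theta_N$ depends only on its first argument. By Cauchy's estimates and the bound $1/(\omega_N\ell)<1/\nu$, the derivatives of $\Theta_n$ of order $j$ are at most $C^{j+1}j!^2$ on the relevant range. The constant $C$ does not depend on $n$, $N$ or $\varepsilon_0$.

We claim that $w_0^{(k)}$ is a sum of at most $3^{k-1}(k-1)!$ terms of the following form. Each term is a coefficient times a product of at most $k$ derivatives of functions $\Theta_n$ with $n\le\min\{k-1,N\}$, of total order $k-1$. The coefficient is at most $\min\{\omega_0\cdots\omega_{k-1},\ \omega_N^k\}$. Indeed, differentiating a factor with index $n$ applies
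$$\omega_n\partial_1+\omega_n\Theta_n\partial_2+\omega_{n+1}\Theta_{n+1}\partial_3$$
to it, with only the first term present if $n=N$. The claim follows by induction, and gives
$$|w_0^{(k)}|\le C^kk!^3\min\{\omega_0\cdots\omega_{k-1},\ \omega_N^k\},\qquad k\ge1.$$
Since $C^k\le e^Ck!$, we get $\|u^*\|_M\le C'\varepsilon_0$, which is at most $\varepsilon$ for small $\varepsilon_0$. We also get $\|u^*\|_{M'}<\infty$ for every weight $M'$. From now on $\varepsilon_0$ and $N$ are fixed.

*Step 4: the first $N$ iterates.* Let $\|u-u^*\|_{M'}\le\delta$ and $u_0=u$. For $n<N$, define $u_{n+1}=\mathcal Eu_n$ on $I_n$, and extend it continuously to $\mathbb R$ by constants. On $I_n$, the function $u_{n+1}$ is an analytic function of $(u,u',\dots,u^{(n+1)})$. By (3.5), for small $\delta$ the following hold:

- For $n<N$, $u_n$ is a barrier and $\frac12\varepsilon_n\le u_n\le\frac32\varepsilon_n$.
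- $\|u_N-\ell\chi(4\,\cdot/\ell)\|_1\le\ell/100$.

Let $Y_n=z+u_n$ and $D_n=(-\infty,2\ell)\times(0,Y_n(2\ell))$. These boxes decrease with $n$. All statements about the iterates of $\Xi[u]$ below are made for as long as the iteration is defined. We claim that
$$W_n\cap D_n=W[u_n]\cap D_n,\qquad0\le n\le N.\tag{3.6}$$
This is clear for $n=0$. Suppose that it holds for some $n<N$. By Lemma 2.6 and Proposition 2.5, the set $\{q_0\ge0,\ q_1\le0\}$ of $\Xi_n$ agrees a.e. in $D_n$ with $\{y>z+\mathcal Eu_n\}$. On $I_n$ we have $\mathcal Eu_n=u_{n+1}$. To the left of $I_n$, both $z+\mathcal Eu_n<z+u_n$ and $z+u_{n+1}$ are negative. This proves (3.6) for $n+1$.

*Step 5: the pocket is filled.* Let $y_0=\max_{z\le\ell/2}Y_N(z)$. Then $1.2\ell\le y_0\le1.6\ell$, and the maximum is attained at some $z_0\in[0,\ell/2]$. On $[\ell/2,\infty)$, the function $Y_N$ is strictly increasing and $|Y_N(z)-z|\le\ell/100$. Consider the rectangle
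$$P=(\ell/2,\,3\ell/4)\times(\ell,\,y_0)\subset D_N.$$
For $(z,y)\in P$ we have $Y_N(z)<y$, whereas $Y_N(z_0)>y$. In (2.4), therefore, $\tau_y>0$ and $Z_r-y\ge-2\ell\ge-\eta$ up to time $\tau_y$. Hence $q_0<0$ a.e. on $P$ for the law $\Xi[u_N]$. By (3.6) and Lemma 2.6, the same holds for $\Xi_N$. Thus
$$W_{N+1}\cap P=\emptyset.\tag{3.7}$$

*Step 6: just above $y_0$, the iterates stay close to the optimal law.* Let $\tilde u(z)=\chi(2z/\ell-3)\,u_N(z)$. This cutoff equals one on $[\ell,2\ell]$ and is supported in $[\ell/2,5\ell/2]\subset I_{N-1}$, where $u_N^*=0$. Hence $\|\tilde u\|_1\to0$ uniformly as $\delta\to0$. Applying (3.3) to $w=(u,\dots,u^{(N)})$ and using Leibniz's rule, we also get
$$\|\tilde u\|_k\le C^kk!^2M'_{k+N},\qquad k\ge1,$$
with $C$ independent of small $\delta$. Since $M'$ satisfies (3.4), it follows that $[\tilde u]\to0$ uniformly as $\delta\to0$. By Theorem 3.4, for small $\delta$ the iterates of $\Xi[\tilde u]$ are given by barriers $\tilde u_m$ with $\sum_m\|\tilde u_m\|_0\le\ell/100$.

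Put $t_0=1.99\ell$ and $t_{m+1}=t_m-2\|\tilde u_m\|_0$, so that $t_m\ge1.9\ell$. We claim that
$$W_{N+m}=W[\tilde u_m]\quad\text{on }(-\infty,t_m)\times(y_0,t_m).\tag{3.8}$$
For $m=0$ this follows from (3.6): the functions $Y_N$ and $z+\tilde u$ agree on $[\ell,2\ell]$, and both are at most $y_0$ for $z\le\ell$. For the inductive step, apply Lemma 2.6 to $\tilde u_m$ with $\bar z=t_m-\|\tilde u_m\|_0$. Its box is contained in the $m$-th box of (3.8) and contains the next one.

On the bottom edge, the same lemma and (2.5) show that $J_n(z,y_0)-R(z-y_0)$ is a multiple of $e^{\lambda z}$ for $z<\ell$. Consequently,
$$\mathcal LJ_n(z,y_0)=-H(z-y_0),\qquad z<\ell,\quad n\ge N.\tag{3.9}$$

*Step 7: the pocket is never reopened.* Suppose that $n>N$ and $W_n\cap P=\emptyset$. From a point of $P$, jumping to the level $y_0$ and then following $\Xi_n$ solves (2.2). By uniqueness,
$$J_n(z,y)=J_n(z,y_0)+c(y_0-y)\quad\text{on }P.$$
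With (3.9), this gives $q_1=h(z-y)-h(z-y_0)>0$ on $P$. Hence $W_{n+1}\cap P=\emptyset$. By (3.7) and induction, the last display holds for all $n>N$. Therefore, on $P$,
$$J_n(z,y)-V(z,y)\ge V(z,y_0)+c(y_0-y)-V(z,y)=\int_y^{y_0}(c+V_y)(z,v)\,dv.$$
By (2.9), the right-hand side is positive, and it does not depend on $n$. ∎

**Remark 3.** If $\log\omega_k=2^k/k^p$ for large $k$, local convergence holds exactly when $p>1$. All Gevrey classes lie on the convergent side, whereas every $C^\infty$-neighbourhood of the optimal barrier contains trapped barriers.

**Remark 4.** Theorem 3.5 does not decide whether the iterates of a trapped barrier remain admissible. In Theorem 3.2 they do. We have not treated laws that depend on time.

## 4 A Modified Iteration and an Example

### 4.1 General case: updating level by level

The loss of derivatives comes from the factor $Y'$ in (2.7). This factor appears when the point masses in (2.6), one for each level, are merged into a density in $z$. We can avoid it by treating each level separately.

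For a monotone law, (2.7) shows that the mass at level $y$ can be read from $q_0$:
$$m(y):=-\tfrac12\sigma^2\,\partial_zq_0(b(y)-,y)=\varphi(\gamma(y)).$$
It also gives $-\partial_yq_1=f(z-y)$ in the action region. This suggests the following update, which uses only the q-functions and $\sigma$.

1. If $m(y)<0$, let $b^+(y)$ be the smallest zero of $q_0(\cdot,y)$.
2. If $m(y)\ge0$, let $b^+(y)$ be the largest $z$ with $-\int_{b(y)}^z\partial_yq_1(z',y)\,dz'=m(y)$.
3. Take the monotone law with boundary $\tilde b(y)=\inf_{v\ge y}b^+(v)$.

On constant barriers this update coincides with $\mathcal I$.

**Proposition 4.1.** *For every monotone initial law there are $C>0$ and $\varrho\in(0,1)$ such that the modified iteration satisfies*
$$\sup_y|\gamma_n(y)|+\sup_{\mathcal Q}(J_n-V)\le C\varrho^{2^{n/2}}.$$

*Proof.* We have $b^+(y)=y+T(\gamma(y))$, where the scalar map $T$ is determined by
$$G(T\gamma)=G(\gamma),\ \ T\gamma<0\quad\text{if }\gamma>0,\qquad h(T\gamma)=h(\gamma)+\varphi(\gamma),\ \ T\gamma\ge0\quad\text{if }\gamma\le0.$$
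By (2.1), $T$ is continuous and decreasing, with $T(0)=0$. Note that $e^{-\lambda x}\varphi(x)\ge\varphi(x)$ for all $x$. For $\gamma<0$, (2.1) therefore gives
$$\tfrac12\sigma^2\big[G(T\gamma)-G(\gamma)\big]=\int_\gamma^{T\gamma}e^{-\lambda x}\varphi(x)\,dx\ge\int_\gamma^{T\gamma}\varphi(x)\,dx=-\frac{\varphi(T\gamma)}\theta>0.$$
Hence $T^2$ moves each $\gamma\ne0$ strictly towards $0$ without changing its sign, and $T^n\gamma\to0$. Since $T^2\gamma=O(\gamma^2)$ near $0$, we have $|T^n\gamma|\le C\varrho^{2^{n/2}}$ with constants depending on $\gamma$.

If $\gamma_n$ takes values in $[s,t]$, then $\gamma_{n+1}(y)=\inf_{v\ge y}[v-y+T\gamma_n(v)]$ takes values in $[Tt,Ts]$. So $\gamma_n$ lies between two orbits of $T$, and (2.8) completes the proof. ∎

In particular, the convergence from constant barriers in Liang et al. (2025, Proposition 4.1) extends to every cost satisfying Assumption 1, with order $\sqrt2$.

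### 4.2 The irreversible reinsurance example

For $H(x)=e^{ax}$ with $0<a<\lambda$, the optimal barrier is given by $e^{a\hat x}=\beta c(a+\theta)/(a\theta)$. After translating it to $0$,
$$\varphi(x)=\frac{\beta c}\theta(1-e^{ax}),\qquad G''(0)=-ac\lambda.$$
The region iteration converges from every constant barrier. By Theorem 3.2, there are barriers arbitrarily $C^k$-close to the optimal one from which it instead ends at $\Xi[s_\delta]$. By (3.1), the permanent loss is then
$$J(z,0)-V(z,0)\sim\frac{ac\lambda}6\,\delta^3e^{\lambda(z-1)}\qquad(z\le0,\ \delta\downarrow0).$$
The modified iteration converges to the optimum from these barriers, and also from $\Xi[s_\delta]$ itself.

## References

Baldursson, F. M. and Karatzas, I. (1997). Irreversible investment and industry equilibrium. *Finance and Stochastics*, 1:69–89.

Bather, J. and Chernoff, H. (1967). Sequential decisions in the control of a space-ship (finite fuel). *Journal of Applied Probability*, 4:584–604.

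Beneš, V. E., Shepp, L. A. and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics*, 4:39–83.

Bokanowski, O., Maroso, S. and Zidani, H. (2009). Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47:3001–3026.

Bruno, A. D. (1971). Analytical form of differential equations. *Transactions of the Moscow Mathematical Society*, 25:131–288.

Dianetti, J., Ferrari, G. and Xu, R. (2024). Exploratory optimal stopping: A singular control formulation. arXiv:2408.09335.

El Karoui, N. and Karatzas, I. (1991). A new approach to the Skorohod problem, and its applications. *Stochastics and Stochastics Reports*, 34:57–82.

Huang, Y.-J., Wang, Z. and Zhou, Z. (2025). Convergence of policy iteration for entropy-regularized stochastic control problems. *SIAM Journal on Control and Optimization*, 63:752–777.

Jia, Y. and Zhou, X. Y. (2023). q-learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61.

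Kerimkulov, B., Šiška, D. and Szpruch, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM Journal on Control and Optimization*, 58:1314–1340.

Kolmogorov, A. N. (1939). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchenye Zapiski Moskov. Gos. Univ. Matematika*, 30:3–16.

Kumar, S. and Muthuraman, K. (2004). A numerical method for solving singular stochastic control problems. *Operations Research*, 52:563–582.

Liang, Z., Luo, X. and Yu, X. (2025). A reinforcement learning framework for some singular stochastic control problems. arXiv:2506.22203.

Luo, X. and Yu, X. (2027). Policy gradient algorithm for optimal singular control problems with unknown drift and cost. arXiv:2612.40525.

Moser, J. (1961). A new technique for the construction of solutions of nonlinear differential equations. *Proceedings of the National Academy of Sciences*, 47:1824–1831.

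Puterman, M. L. and Brumelle, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4:60–69.

Reisinger, C. and Witte, J. H. (2012). On the use of policy iteration as an easy way of pricing American options. *SIAM Journal on Financial Mathematics*, 3:459–478.

Tran, H. V., Wang, Z. and Zhang, Y. P. (2025). Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. *Applied Mathematics & Optimization*, 91:50.
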